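\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Nuc}{\operatorname{Nuc}}
\newcommand{\MSRI}{\operatorname{MSRI}}
\newcommand{\PGI}{\operatorname{PGI}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\AWI}{\operatorname{AWI}}
\newcommand{\ARI}{\operatorname{ARI}}
\newcommand{\ov}{\operatorname{ov}}

\begin{document}
\title{The hardest power distributions to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurz has shown that six power indices leave a gap in the possible power of the largest player, so
that some desired power distributions cannot be approximated by any voting rule. We determine the
worst-case $\Vert\cdot\Vert_1$-error for all six as the number of players tends to infinity. It is
$\frac35$ for the nucleolus (without individual rationality constraints) and the minimum sum
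representation index, $\frac23$ for the Public Good and the Deegan-Packel index, and $1$ for the
average weight and the average representation index. Weighted games suffice to attain these values.
For the first two indices the hardest target is asymptotically unique: $70\%$ for one player, $20\%$
for a second, and $10\%$ in vanishing shares.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that the founder of a company is to have $70\%$ of the influence on its decisions, a partner
$20\%$, and a large number of employees the remaining $10\%$ in equal parts. Influence is measured by
the nucleolus, and we may choose the voting rule. Making the founder a dictator puts $30\%$ of the
power in the wrong hands. So does requiring the consent of exactly the founder and the partner. A
third rule gives roughly $40\%$ to the founder, $20\%$ to the partner, and $40\%$ to the employees,
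and again misplaces $30\%$. We will see that, as the number of players grows, no rule does better,
and that every essentially different target can be met more closely.

Finding a game whose power distribution is near a target $\sigma$ is the \emph{inverse power index
problem}. Alon and Edelman \cite{AE} discovered that some targets stay away from all Penrose-Banzhaf
vectors, however many players there are. Kurz \cite{K16} extended this to further indices, including
the Public Good and the Deegan-Packel index. In \cite{K14} he conjectured a worst-case error of
$\frac13$ for the Shapley-Shubik index. He also asked what happens for the nucleolus and other
indices, and whether the worst targets are unique.

The closest earlier work is \cite{K18}. For the six indices named in the abstract, it shows that the
power of a player is either $1$ or at most $\frac12+o(1)$. For the first four of them, it deduces that
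$(0.75,0.25,0,\dots,0)$ has distance at least $\frac14$ from every power distribution. Since both
vectors sum to one, the same argument gives $\frac12$. We are not aware of a larger lower bound for
these four indices.

Here we determine how far such bounds can be improved. For those four indices the gap of \cite{K18}
is not the worst obstruction: the optimal constants are $\frac35$ and $\frac23$. The first comes from
an inequality that links the largest to the second largest player, whose study is suggested at the
end of \cite{K18}. The second comes from targets that are spread over many orders of magnitude. For
the two averaging indices the lower bound is immediate from \cite{K18}, and we show that it is exact
for large committees.

The matching upper bounds require a good weighted game for every target. If all relative weights are
small and the quota is not extreme, then the nucleolus is known to be close to the weights \cite{KNN},
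and the same holds for indices based on representations \cite{Kpoly}. Games with major and minor
players were studied in \cite{Galil}. We need an estimate that is uniform over targets with players of
all sizes, which is Lemma~\ref{lem_rigid} below.

\section{Preliminaries}
\noindent
Let $N=\{1,\dots,n\}$, and write $x(S)=\sum_{i\in S}x_i$. A \emph{simple game} is a monotone map
$v\colon2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Coalitions of value $1$ are \emph{winning},
the others \emph{losing}. In the \emph{weighted game} $[q;w]$, where $w\ge0$ and $q>0$, the winning
coalitions are those with $w(S)\ge q$. A \emph{veto player} lies in every minimal winning coalition
and a \emph{null player} in none. Player $i$ is a \emph{dictator} if $\{i\}$ is the only minimal
winning coalition.

We take the definitions of the indices from \cite{K18}. If $v$ has $M$ minimal winning coalitions,
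then the \emph{Public Good index} $\PGI$ and the \emph{Deegan-Packel index} $\DP$ have the form
\begin{equation}\label{eq_lambda}
  p_i(v)=\sum_{S\ni i}\frac{\lambda_S}{|S|},\qquad\text{with}\quad
  \lambda_S=\frac{|S|}{\sum_T|T|}\quad\text{and}\quad\lambda_S=\frac1M,\quad\text{respectively.}
\end{equation}
Here $S$ and $T$ range over the minimal winning coalitions. In both cases $\sum_S\lambda_S=1$ and
$\lambda_S/|S|\le1/M$. The \emph{nucleolus} $\Nuc(v)$ is the vector $x$ with $x(N)=1$ that
lexicographically minimizes the decreasingly ordered \emph{excesses} $v(S)-x(S)$ \cite{Sch}. As in
\cite{K18}, we do not impose $x_i\ge v(\{i\})$.

The other three indices are defined for weighted games only. The \emph{minimum sum representation
index} $\MSRI$ averages $w/w(N)$ over the integer representations with least $w(N)$. The
\emph{average weight index} $\AWI$ is the centroid of
$$
  P(v)=\{x\ge0: x(N)=1,\ x(S)\ge x(T)\text{ for all winning }S\text{ and losing }T\}.
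$$
The \emph{average representation index} $\ARI$ is the $x$-part of the centroid of the set of pairs
$(q,x)$ with $x\in P(v)$ and $x(S)\ge q\ge x(T)$ for all such $S,T$. All three lie in $P(v)$.

The six indices are non-negative, sum to one, and treat symmetric players equally. Except for $\AWI$
and $\ARI$, they give zero to null players. We also use the following known facts.
\begin{itemize}
\item[(F1)] If $v$ has veto players, then $\Nuc(v)$ is uniform on them. In every simple game,
  $\Nuc_i(v)=1$ or $\Nuc_i(v)\le\frac12$ \cite[Theorem 5]{K18}.
\item[(F2)] In every weighted game, $\AWI_i(v)\le\frac{n+1}{2n}$ and
  $\ARI_i(v)\le\frac{n+3}{2(n+1)}$, with equality for a dictator \cite[Theorem 7]{K18}.
\end{itemize}

A \emph{target} is a vector $\sigma\ge0$ with $\sigma(N)=1$. We always number the players so that
$\sigma_1\ge\dots\ge\sigma_n$. Let $d_p(\sigma)$ be the minimum of $\Vert\sigma-p(v)\Vert_1$ over all
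$n$-player simple games for which $p$ is defined, and let $d^{\mathrm w}_p(\sigma)\ge d_p(\sigma)$ be
the minimum over weighted games. The \emph{worst-case errors} are
$$
  D_p(n)=\max_\sigma d_p(\sigma)\qquad\text{and}\qquad D^{\mathrm w}_p(n)=\max_\sigma d_p^{\mathrm w}(\sigma).
$$
It is convenient to work with the \emph{overlap} $\ov(\sigma,x)=\sum_i\min\{\sigma_i,x_i\}$. If both
vectors sum to one, then $\Vert\sigma-x\Vert_1=2-2\ov(\sigma,x)$. All $O(\cdot)$ and $o(\cdot)$ terms
are uniform in the target.

Finally, let $u_k=[k;k,1,\dots,1,0,\dots,0]$, where the weight $k$ is followed by $k$ ones. Its
minimal winning coalitions are $\{1\}$ and $\{2,\dots,k+1\}$, and
$$
  \Nuc(u_k)=\MSRI(u_k)=\left(\tfrac12,\tfrac1{2k},\dots,\tfrac1{2k},0,\dots,0\right).
$$
Indeed, the nucleolus maximizes $\min\{x_1,1-x_1\}$, and every integer representation has
$w_2,\dots,w_{k+1}\ge1$ and $w_1>w(\{2,\dots,k\})\ge k-1$.

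\section{Results}
\noindent
We start by strengthening the bound $\frac12$ of \cite{K18} for the nucleolus and the $\MSRI$. If
power is widely shared, then each unit given to the second player lowers the ceiling for the first by
half a unit.

\begin{theorem}\label{thm_two}
Let $x$ be the nucleolus of a simple game or the $\MSRI$ of a weighted game, and let $\mu$ be its
smallest positive entry. Then $2x_i+x_j\le1+\mu$ for all players $i\ne j$.
\end{theorem}
\begin{proof}
We may assume that $i=1$ and $j=2$. Let $(q;w)$ be a minimum sum representation, $W=w(N)$, and
$r=W-w_1-w_2$. Suppose that $w_1\ge r+2$. If $q\le w_1-1$, lower $w_1$ by one. If $q\ge w_2+r+2$, lower
$w_1$ and $q$ by one. Otherwise $r+2\le w_1\le q\le w_2+r+1$, so that $w_2\ge1$, and we lower $w_1$,
$w_2$, and $q$ by one. The game is unchanged in each case. In the last case this holds because
coalitions containing neither player had weight at most $q-2$, and those containing both had weight at
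least $q+1$. This contradicts minimality, so $2w_1+w_2\le W+1$. In every minimum sum representation,
null players have weight $0$ and the others have weight at least $1$. Thus $\mu\ge1/W$, and averaging
gives the claim for the $\MSRI$.

Now let $x=\Nuc(v)$, where we may assume $x_1\ge x_2\ge\dots\ge x_n$, and put $r=1-x_1-x_2$. Suppose
that the claim fails, i.e., $x_1>r+\mu$. Then $x_1\ne1$, so (F1) gives $x_1\le\frac12$, and hence
$x_2>\mu$. By (F1) there is no veto player. Let $\gamma$ be the least value of $x$ on a winning
coalition, and call the winning coalitions attaining it \emph{tight}. As $N\setminus\{1\}$ wins,
$\gamma\le1-x_1<1$. So the tight coalitions are those of largest excess, and no small change of $x$
can raise the value of all of them.

Some tight coalition contains player $1$, since otherwise we could shift a little from player $1$ to
all others. Hence $\gamma\ge x_1>r$. Choose $\ell$ with $x_\ell=\mu$. Some tight coalition $T$ avoids
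$\ell$, since otherwise we could move $x$ towards the $\ell$th unit vector. Moreover,
$$
  \gamma+\mu\le x_2+r+\mu<x_1+x_2\le1.
$$
So the coalitions of excess at least $1-\gamma-\mu$ are the winning $S$ with $x(S)\le\gamma+\mu$, and
each of them contains exactly one of the players $1$ and $2$. For
$y=x-(\frac12,\frac12,0,\dots,0)$, they satisfy $y(S)=x(S)-\frac12$.

If $\gamma\ne\frac12$, then one of $x\pm\varepsilon y$ raises the value of all tight coalitions, which
is impossible. If $\gamma=\frac12$, then $x+\varepsilon y$ keeps the values of the tight coalitions and
raises those of all winning $S$ with $\gamma<x(S)\le\gamma+\mu$. The coalition $T\cup\{\ell\}$ is of
this kind, so these include all coalitions with the second largest value of the excess. For small
$\varepsilon>0$ this is a lexicographic improvement, a contradiction.
\end{proof}

Equality holds for every $u_k$. For the upper bounds we start from the apex game $[3;2,1,1,1]$. We
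split one small player into many equal parts and the other three players in an arbitrary way.

\begin{lemma}\label{lem_rigid}
Let $m\ge1$ and $0\le e\le m$ be integers. Let $N$ be partitioned into $G_0,G_1,G_2,U$ with
$|U|=m+e+1$. Let $w\ge0$ be real weights with $w(G_0)=2m+e$, $w(G_1)=w(G_2)=m$, and $w_i=1$ for
$i\in U$. Put $q=3m+e+1$ and $W=w(N)=5m+2e+1$. Then
$$
  \Vert p([q;w])-w/W\Vert_1\le210/m\qquad\text{for }p\in\{\Nuc,\MSRI,\AWI,\ARI\}.
$$
\end{lemma}
\begin{proof}
Let $x=p([q;w])$. By symmetry $x$ has a constant value $c\le1/m$ on $U$, so $y=x-cw$ vanishes on $U$.
Let $\gamma$ be the least value of $x$ on a winning coalition, and put $f(S)=y(S)+c(q+1)-\gamma$. Call
$S\subseteq N\setminus U$ \emph{admissible} if $2m\le w(S)\le3m+e$. For such $S$, the number
$k=\lceil q-w(S)\rceil$ lies between $1$ and $|U|$, and $S$ wins together with $k$ members of $U$.
Hence
$$
  \gamma\le y(S)+c\,(w(S)+k)\le y(S)+c(q+1),\qquad\text{i.e.,}\quad f(S)\ge0.
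$$

We claim that $f\le14c$ on the four admissible sets $G_0$, $G_0\cup G_1$, $G_0\cup G_2$, and
$G_1\cup G_2$. An admissible $S$ loses together with $k-1$ members of $U$. For $x\in P([q;w])$ this
gives $\gamma\ge y(S)+c(q-1)$, so even $f(S)\le2c$. For the nucleolus, comparison with $w/W$ gives
$\gamma\ge q/W\ge\theta:=\frac{q-1}{W-1}$. Draw the four sets with probabilities proportional to
$m+e$, $m$, $m$, and $2m+e$. Each probability is at least $\frac17$, and each player outside $U$ is
covered with probability $\theta$. So the mean of $f$ is
$$
  \theta(1-cW)+c(q+1)-\gamma\le c(q+1-\theta W)\le2c,
$$
and the claim follows from $f\ge0$.

For $A\subseteq G_1$ we have
$$
  y(A)=f(G_0\cup A)-f(G_0)=f(G_0\cup G_1)-f(G_0\cup(G_1\setminus A)).
$$
All sets here are admissible, so $|y(A)|\le14c$. The same holds for $A\subseteq G_2$. For
$A\subseteq G_0$ with $w(A)\le m+e$ we get $|y(A)|\le14c$ from
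$$
  y(A)=f(A\cup G_1\cup G_2)-f(G_1\cup G_2)=f(G_0\cup G_1)-f((G_0\setminus A)\cup G_1).
$$
Also $y(G_0)=f(G_0\cup G_1)-f(G_1\cup G_2)+y(G_2)$ has absolute value at most $28c$. Every subset of
$G_0$, or its complement in $G_0$, has weight at most $m+e$, so $|y(A)|\le42c$ for all
$A\subseteq G_0$. Altogether $|y(A)|\le70c$ for all $A\subseteq N$. Thus
$\Vert x-w/W\Vert_1\le\Vert y\Vert_1+|cW-1|=\Vert y\Vert_1+|y(N)|\le210c$.
\end{proof}

This turns the design of a voting rule into a packing problem. For $\frac25\le a\le\frac37$, let
$\Phi_a(\sigma)$ be the maximum of
$$
  \min\{\sigma(G_0),a\}+\min\{\sigma(G_1),1-2a\}+\min\{\sigma(G_2),1-2a\}
$$
over all partitions of $N$ into three possibly empty sets. We write $\Phi=\Phi_{2/5}$.

\begin{lemma}\label{lem_template}
For every target $\sigma$ and every $\frac25\le a\le\frac37$ there is a weighted game $v$ with
$\ov(\sigma,p(v))\ge\Phi_a(\sigma)-O(1/n)$ for $p\in\{\Nuc,\MSRI,\AWI,\ARI\}$.
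\end{lemma}
\begin{proof}
Let $n\ge20$ and $m=\lfloor n/20\rfloor$. Write $a=\frac{2+\xi}{5+2\xi}$ with $0\le\xi\le1$, and put
$e=\lfloor\xi m\rfloor$. In the notation of Lemma~\ref{lem_rigid}, we have $(2m+e)/W=a+O(1/n)$ and
$m/W=1-2a+O(1/n)$. The last $m+e+4\le n/2$ players satisfy $\sigma_i\le2/n\le1/W$. Remove them from an
optimal partition, add one of them to each $G_j$, and let the others form $U$. Within $G_j$, distribute
the prescribed weight in proportion to $\sigma$, or arbitrarily if $\sigma(G_j)=0$. The overlap of
$\sigma$ and $w/W$ is $\min\{\sigma(G_j),w(G_j)/W\}$ on $G_j$ and $\sigma(U)$ on $U$. The latter makes
up for the removal, up to $6/n$. Now apply Lemma~\ref{lem_rigid}.
\end{proof}

\begin{lemma}\label{lem_pack}
Let $\sigma$ be a target and $t=1-\sigma_1$.
\begin{itemize}
\item[(i)] If $\sigma_1\le\frac12$ and $\sigma_1+\sigma_2\le\frac45$, then $\Phi(\sigma)\ge\frac{11}{15}$.
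\item[(ii)] If $\frac12<\sigma_1\le\frac7{10}$ and $\sigma_2\le\frac23t$, then $\Phi(\sigma)\ge\frac35+\frac t3$.
\item[(iii)] If $\sigma_1\le\frac35$, then $\Phi(\sigma)\ge\frac35$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $\sigma_2\ge\frac15$, then $\{1\}$, $\{2\}$, and the rest each have mass at least $\frac15$.
Taking the heaviest as $G_0$ gives at least $\frac13+\frac25$. If $\sigma_2<\frac15$, go through the
players $2,3,\dots$ and fill first $G_1$ and then $G_2$ until their mass reaches $\frac16$. Each ends
up with mass below $\frac13$, and there are enough players since $t\ge\frac12$. Let $G_0$ be the rest.
If $\sigma(G_0)\ge\frac25$, we get at least $\frac25+\frac13$. Otherwise we get at least
$1-2(\frac13-\frac15)=\frac{11}{15}$.

(ii) Let $G_0=\{1\}$, let $G_1$ be the shortest run $2,3,\dots$ of mass at least $\frac t3$, and let
$G_2$ be the rest. Both $\sigma(G_1)$ and $\sigma(G_2)$ lie in $[\frac t3,\frac{2t}3]$. Since
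$\frac t3\le\frac15\le\frac{2t}3$, they contribute at least $\frac15+\frac t3$.

(iii) If $\sigma_1\ge\frac25$, take $G_0=\{1\}$ and $G_1=N\setminus\{1\}$. Otherwise use (i).
\end{proof}

\begin{theorem}\label{thm_nuc}
For $p\in\{\Nuc,\MSRI\}$, both $D_p(n)$ and $D_p^{\mathrm w}(n)$ equal $\frac35+O(1/n)$.
\end{theorem}
\begin{proof}
Let $x=p(v)$ have $s$ positive entries. If $s=1$, then $\ov(\sigma,x)\le\sigma_1$. If $s\ge2$, then
Theorem~\ref{thm_two} gives $x_1\le\frac12$ and $x_1+\frac12x_2\le\frac12+\frac1{2s}$. Using
$\min\{\sigma_2,x_2\}\le\frac12(\sigma_2+x_2)$, we obtain
\begin{equation}\label{eq_ov}
  \ov(\sigma,x)\le\frac12+\min\Big\{\sigma_2,\frac{\sigma_2}2+\frac1{2s}\Big\}
  +\min\{s\sigma_3,\,1-\sigma_1-\sigma_2\}.
\end{equation}
Take $\sigma=\big(\frac7{10},\frac15,\frac1{10(n-2)},\dots,\frac1{10(n-2)}\big)$. For $s\le5$ the
overlap is at most $\frac7{10}+O(1/n)$. For $5\le s\le n$ it is at most
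$\frac35+\frac1{2s}+\frac{s}{10(n-2)}$. This is convex in $s$ and equals $\frac7{10}+O(1/n)$ at both
ends. So $D_p(n)\ge\frac35-O(1/n)$.

Conversely, let $\sigma$ be any target. If $\sigma_1\ge\frac7{10}$, a dictator gives overlap at least
$\frac7{10}$. The same is achieved by $u_1$ if $\min\{\sigma_1,\frac12\}+\sigma_2\ge\frac7{10}$. In all
other cases Lemma~\ref{lem_pack}(i) or (ii) gives $\Phi(\sigma)\ge\frac7{10}$. By
Lemma~\ref{lem_template}, $D_p^{\mathrm w}(n)\le\frac35+O(1/n)$.
\end{proof}

The example from the introduction is essentially the only worst case.

\begin{theorem}\label{thm_unique}
Let $p\in\{\Nuc,\MSRI\}$, and for each $n$ let $\sigma^n$ be a target on $n$ players. Then
$d_p(\sigma^n)\to\frac35$ if and only if
$(\sigma_1^n,\sigma^n_2,\sigma^n_3)\to(\frac7{10},\frac15,0)$. The same holds for $d^{\mathrm w}_p$.
\end{theorem}
\begin{proof}
We drop the superscript $n$. Assume that the three entries converge as stated. In \eqref{eq_ov}, use
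the first term of both minima if $s\sqrt{\sigma_3}\le1$, and the second term otherwise. This bounds the
overlap of every game by $\frac7{10}+o(1)$. With Theorem~\ref{thm_nuc}, both $d_p$ and
$d_p^{\mathrm w}$ tend to $\frac35$.

Conversely, if $d_p$ or $d_p^{\mathrm w}$ tends to $\frac35$, then every weighted game has overlap at
most $\frac7{10}+o(1)$. By Lemma~\ref{lem_template}, the same bound holds for each $\Phi_a(\sigma)$.
Pass to any subsequence along which $\sigma_i\to\rho_i$ for $i\le4$. By Lemma~\ref{lem_pack}(i) and the
game $u_1$, eventually $\sigma_1>\frac12$. The dictator game and $u_1$ show that $\rho_1\le\frac7{10}$
and $\rho_2\le\frac15$. If $\rho_1<\frac7{10}$, then Lemma~\ref{lem_pack}(ii) eventually applies and
gives a contradiction. So $\rho_1=\frac7{10}$, and hence $\rho_4\le\frac1{10}$. The game $u_3$ now gives
$\frac12+3\rho_4\le\frac7{10}$, i.e., $\rho_4\le\frac1{15}$.

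Suppose that $\rho_2<\frac15$. We choose $G_1\subseteq N\setminus\{1\}$ whose mass eventually stays in
a compact subinterval of $(\frac1{10},\frac15)$. If $\rho_2>\frac1{10}$, take $G_1=\{2\}$. Otherwise add
the players $4,5,\dots$ to $\{2\}$ one at a time. The mass moves from at most $\frac1{10}+o(1)$ to at
least $\frac15-o(1)$ in steps of at most $\frac1{15}+o(1)$, so it comes within $\frac1{30}+o(1)$ of
$\frac3{20}$. Let $G_0=\{1\}$ and let $G_2$ be the rest. For a fixed $a$ slightly above $\frac25$, both
$\sigma(G_1)$ and $\sigma(G_2)$ are eventually below $1-2a$. Then
$\Phi_a(\sigma)\ge a+\frac3{10}-o(1)$, a contradiction.

So $\rho_2=\frac15$. Finally, the overlap of $u_2$ tends to at least $\frac7{10}+\rho_3$, whence
$\rho_3=0$.
\end{proof}

For the two averaging indices, the gap found in \cite{K18} is exactly the worst obstruction.

\begin{theorem}\label{thm_avg}
For all sufficiently large $n$, we have $D_{\AWI}(n)=\frac{n-1}{n}$ and $D_{\ARI}(n)=\frac{n-1}{n+1}$.
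\end{theorem}
\begin{proof}
Let $\alpha=\frac12+O(1/n)$ be the respective bound in (F2). The best overlap with $(1,0,\dots,0)$ is
$\alpha$. Let $n$ be large. For a target with $\sigma_1\ge\frac35$, a dictator gives overlap at least
$\alpha$. For every other target, Lemmas~\ref{lem_template} and \ref{lem_pack}(iii) give
$\frac35-O(1/n)>\alpha$. So the worst-case error is $2-2\alpha$.
\end{proof}

For the Public Good and the Deegan-Packel index a different kind of target is harder. Its small
players occupy so many scales that no single number of minimal winning coalitions suits more than a
negligible part of them.

\begin{proposition}\label{prop_lower}
Let $\sigma_1=\frac23$ and $\sigma_i=c_n/(i\ln i)$ for $2\le i\le n$, where $c_n$ is chosen so that
$\sigma(N)=1$. Then $d_p(\sigma)\ge\frac23-o(1)$ for $p\in\{\PGI,\DP\}$.
\end{proposition}
\begin{proof}
Note that $c_n\to0$, and fix an integer $K\ge2$. Let $v$ be a simple game with $M$ minimal winning
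coalitions. Put $x=p(v)$ and $R=\sum_{i\ge2}\min\{\sigma_i,x_i\}\le\frac13$.

Suppose first that $\{1\}$ wins, so that $x_1\le1/M$. If $M=1$ or $M\ge3$, the overlap is at most
$\frac23$. If $M=2$, let $S$ be the other minimal winning coalition, so that $x_i\le1/|S|$ on $S$. Its
members $i\le|S|/K$ contribute at most $1/K$ to $R$. Each other member has $\sigma_i\le2Kc_n/|S|$. So
the overlap is at most $\frac12+\frac1K+2Kc_n$.

Now let $\{1\}$ lose. Put $\beta=(M/K)^{1/K}$, and let $b$ be the least integer exceeding
$\max\{\beta,1\}$. Let $Z$ consist of the players $i\ge b$ that lie in a minimal winning coalition of
size at most $K$, and put $Y=N\setminus(Z\cup\{1\})$. Since $|Z|\le KM=K^2\beta^K\le b^{3K}$, we have
$$
  \sigma(Z)\le c_n\sum_{i=b}^{b^{4K}}\frac1{i\ln i}\le c_n(1+\ln(4K)).
$$
By \eqref{eq_lambda}, a minimal winning coalition $S$ contributes at most $\lambda_S$ to $2x_1+x(Y)$,
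unless $1\in S\subseteq Y\cup\{1\}$. In this exceptional case it contributes
$\lambda_S+\lambda_S/|S|$. The extra terms with $|S|>K$ sum to at most $1/K$. An exceptional $S$ with
$|S|\le K$ differs from $\{1\}$ and avoids $Z$, so all its members are at most $\beta$. There are at most
$\beta^K=M/K$ such coalitions, each with an extra term of at most $1/M$. Hence $2x_1+x(Y)\le1+2/K$. With
$R\le x(Y)+\sigma(Z)$ we obtain
$$
  \ov(\sigma,x)\le x_1+\frac R2+\frac16\le\frac23+\frac1K+\frac{c_n}2(1+\ln(4K)).
$$
None of these bounds depends on $v$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

Two constructions show that this is optimal, even within weighted games. The first uses a theorem of
Chv\'atal and Hammer \cite{CH}: if the neighborhoods of a graph are nested, then there are
non-negative vertex weights and a threshold such that a vertex set contains an edge exactly when its
weight exceeds the threshold.

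\begin{lemma}\label{lem_graph}
Let $j\ge1$ and $n\ge j+2$, and let $\sigma$ be a target with $t:=\sum_{i>j}\sigma_i\ge\frac1{j+2}$. Then
some weighted game $v$ satisfies, for $p\in\{\PGI,\DP\}$,
$$
  \ov(\sigma,p(v))\ge\frac1{j+2}+\sum_{i\le j}\min\Big\{\sigma_i,\frac1{j+2}\Big\}.
$$
\end{lemma}
\begin{proof}
Put $s=n-j$, $\tau_i=\sigma_{j+i}/t$ for $1\le i\le s$, $L=(s-1)/\tau_1$, and
$\delta_i=\lceil\tau_iL\rceil\le s-1$. On $\{1,\dots,s\}$, join each $i$ to the first $\delta_i$
vertices other than itself. Vertex $1$ is joined to all others, so the number $E$ of edges satisfies
$$
  E\le s-1+\sum_{i\ge2}\max\{\delta_i-1,0\}\le L.
$$
Hence $\deg(i)\ge\tau_iE$. Vertices $i<k$ are adjacent exactly when $k-1\le\delta_i$ or $i\le\delta_k$.
Replacing an end of an edge by a smaller vertex preserves this condition, so the neighborhoods are
nested. Thus the edges are the minimal winning coalitions of a weighted game, which we place on the
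players $j+1,\dots,n$.

Add $1,\dots,j$ as veto players, by giving them large weights and raising the quota accordingly. All
minimal winning coalitions now have size $j+2$. Each veto player has power $\frac1{j+2}$, and player
$j+i$ has power $\frac{\deg(i)}{(j+2)E}\ge\frac{\tau_i}{j+2}$. As also
$\sigma_{j+i}\ge\frac{\tau_i}{j+2}$, the claim follows.
\end{proof}

In the second construction, almost all minimal winning coalitions consist of six players who follow
the target and three auxiliary players. We borrow geometrically growing blocks from Birg\'e
\cite{Birge} and systematic sampling from Madow \cite{Madow}.

\begin{lemma}\label{lem_nine}
For every $z\in[0,1]^n$ with $z(N)=6$ there is a weighted game $v$ with
$\ov(z/9,p(v))\ge\frac23-o(1)$ for $p\in\{\PGI,\DP\}$, uniformly in $z$.
\end{lemma}
\begin{proof}
Let $n$ be large. We may change $z$ by $o(1)$ in $\Vert\cdot\Vert_1$. Sort $z$ decreasingly and
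\emph{reserve} the last $\lceil n^{0.95}\rceil$ players. Move their mass, which is $o(1)$, to player
$7$, who has $z_7\le\frac67$, and sort the unreserved players again. Cut these into blocks of consecutive
players, where a block starting at $a$ has $\lceil a/\ln n\rceil$ members and the last block may be
shorter. There are $J=O(\ln^2n)$ blocks. Replacing $z$ by its average on a block $\{a,\dots,b\}$ moves a
mass of at most $(z_a-z_b)\,a/\ln n$. In total this is at most
$\sum_ii(z_i-z_{i+1})/\ln n=6/\ln n$. So we may assume that $z$ is constant on each block and zero on
the reserve. Number the blocks $B_1,\dots,B_J$ by non-decreasing size.

Lay half-open intervals of lengths $z_i$ along $[0,6)$, block by block. For $u$ uniform in $[0,1)$, the
points $u,u+1,\dots,u+5$ select six distinct players. Their \emph{pattern} $t$ records the number $t_j$
of them in $B_j$. Only $O(J)$ patterns occur. Their probabilities $\pi_t$ satisfy
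$\sum_t\pi_tt_j=z(B_j)$. The number $C_t=\prod_j\binom{|B_j|}{t_j}$ of sets with pattern $t$ is, up to a
bounded factor, the product of the sizes of the blocks at the six points. For all $u,u'\in[0,1)$, the
block at $u+k$ is no larger than the block at $u'+k+1$. Hence $C_t=O(nC_{t'})$ for any two patterns.

Discard the patterns with $\pi_t<n^{-0.1}$, whose total probability is $o(1)$. For the others put
$$
  M=n^{1.8}\max_tC_t\qquad\text{and}\qquad\ell_t=\big\lceil(2\pi_tM/C_t)^{1/3}\big\rceil.
$$
Then $\ell_t\ge n^{0.56}$ and $\ell_t=O(n^{0.94})$. So we can choose pairwise disjoint sets $H_t$ and
$L_t$ of $\ell_t$ reserved players each.

List the sets $B_1,\dots,B_J$, followed by the sets $L_t$. If the list has length $h$, give each member
of its $j$th set the weight $(n+1)^{h-j}$. These weights sum to less than $Q=(n+1)^h$. Comparing the
weights of two sets of listed players amounts to comparing their count vectors lexicographically. Let
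$\omega_t$ be the weight of a set with pattern $t$ together with two members of $L_t$. Give the members
of $H_t$ the weight $2Q-\omega_t$, give all remaining players the weight $0$, and take the quota $2Q$.

Every winning coalition meets $H=\bigcup_tH_t$, and any two members of $H$ win. So the minimal winning
coalitions are of three kinds.
\begin{itemize}
\item[(a)] A member of $H_t$, a set with pattern $t$, and two members of $L_t$. These have size $9$, and
  their number is $\ell_t\binom{\ell_t}2C_t=(1+o(1))\pi_tM$.
\item[(b)] A member of $H_t$ and a set of listed players of weight larger than $\omega_t$. By
  minimality, the count vector of this set agrees with that in (a) before some position, exceeds it by
  one there, and vanishes afterwards. This position precedes $L_t$, since otherwise the coalition would
  properly contain one of kind (a). So the set consists of a subset of a set with pattern $t$ and one
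  further player. There are at most $2^6n\ell_tC_t$ such coalitions, each of size at most $8$.
\item[(c)] Two members of $H$. There are at most $n\sum_t\ell_t$ such pairs.
\end{itemize}
Since $n=o(\ell_t^2)$, kinds (b) and (c) are negligible. Hence there are $(1+o(1))M$ minimal winning
coalitions, all of size at most $9$. Counting only kind (a), a player $i\in B_j$ has
$$
  p_i(v)\ge(1-o(1))\sum_{t\text{ not discarded}}\frac{\pi_tt_j}{9|B_j|}.
$$
The sum on the right is at most $z_i/9$, and its total over all unreserved players is $\frac69-o(1)$.
\end{proof}

\begin{theorem}\label{thm_pgi}
For $p\in\{\PGI,\DP\}$, both $D_p(n)$ and $D^{\mathrm w}_p(n)$ tend to $\frac23$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop_lower}, it suffices to find for each target a weighted game with overlap at
least $\frac23-o(1)$. If $\sigma_1\ge\frac23$, take a dictator. If $\frac13\le\sigma_1<\frac23$, use
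Lemma~\ref{lem_graph} with $j=1$. So let $\sigma_1<\frac13$. If
$\sum_i\min\{\sigma_i,\frac19\}\ge\frac23$, then there is $z\in[0,1]^n$ with $z(N)=6$ and
$z/9\le\sigma$, and Lemma~\ref{lem_nine} applies.

Otherwise let $j$ be the number of players with $\sigma_i>\frac19$, and put
$\varepsilon_i=\sigma_i-\frac19<\frac29$ for $i\le j$. Then $\sum_{i\le j}\varepsilon_i>\frac13$ and
$2\le j\le5$. If $j=2$, then $\sigma_1>\frac14$, $\sigma_2>\frac29$, and $1-\sigma_1-\sigma_2>\frac13$.
Lemma~\ref{lem_graph} gives at least $\frac14+\frac14+\frac29>\frac23$.

If $j\ge3$, let $\{1,\dots,j\}$ be the only minimal winning coalition. The overlap is
$$
  \frac j9+\sum_{i\le j}\min\Big\{\varepsilon_i,\frac1j-\frac19\Big\}.
$$
For $j=3$ this exceeds $\frac23$. For $0<c\le\frac19$ we have $\sum_i\min\{\varepsilon_i,c\}\ge2c$,
because the $\varepsilon_i$ sum to more than $\frac13$, and to more than $\frac19$ without the largest.
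Taking $c=\frac19$ for $j=4$ and $c=\frac4{45}$ for $j=5$ gives at least $\frac23$ and $\frac{11}{15}$,
respectively.
\end{proof}

\section{Conclusion}
\noindent
The six indices of \cite[Theorem 8]{K18} share asymptotically the same gap in the power of the largest
player. The inverse problem separates them into three pairs:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcl}
index & $\lim_{n\to\infty}D_p(n)$ & an asymptotically hardest target\\\hline
$\Nuc$, $\MSRI$ & $3/5$ & $\frac7{10}$, $\frac15$, and vanishing shares\\
$\PGI$, $\DP$ & $2/3$ & $\frac23$, and shares proportional to $1/(i\ln i)$\\
$\AWI$, $\ARI$ & $1$ & $(1,0,\dots,0)$
\end{tabular}
\end{center}
In a large committee, a designer may thus have to misplace $30\%$, a third, or half of the power, and
asymptotically never more. For the three indices that are defined on all simple games, non-weighted
rules do not improve these worst cases in the limit. Theorems~\ref{thm_nuc} and \ref{thm_unique}
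answer the two questions of \cite{K14} for the nucleolus as the number of players tends to infinity.

We have not determined the rate of convergence in Theorem~\ref{thm_pgi}, nor the worst-case errors for
small $n$. It would also be interesting to describe all hardest targets for the Public Good and the
Deegan-Packel index, and to find analogues of Theorem~\ref{thm_two} for three or more players.

\begin{thebibliography}{99}

\bibitem{AE}
Alon, N., Edelman, P., 2010. The inverse Banzhaf problem. Social Choice and Welfare 34~(3), 371--377.

\bibitem{Birge}
Birg\'e, L., 1987. On the risk of histograms for estimating decreasing densities. Annals of Statistics
15~(3), 1013--1022.

\bibitem{CH}
Chv\'atal, V., Hammer, P.~L., 1977. Aggregation of inequalities in integer programming. Annals of
Discrete Mathematics 1, 145--162.

\bibitem{Galil}
Galil, Z., 1974. The nucleolus in games with major and minor players. International Journal of Game
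Theory 3~(3), 129--140.

\bibitem{K14}
Kurz, S., 2014. Ready for the design of voting rules? arXiv:1405.0823.

\bibitem{K16}
Kurz, S., 2016. The inverse problem for power distributions in committees. Social Choice and Welfare
47~(1), 65--88.

\bibitem{K18}
Kurz, S., 2018. The power of the largest player. arXiv:1803.04625.

\bibitem{Kpoly}
Kurz, S., 2018. Bounds for the diameter of the weight polytope. arXiv:1808.03165.

\bibitem{KNN}
Kurz, S., Napel, S., Nohn, A., 2014. The nucleolus of large majority games. Economics Letters 123~(2),
139--143.

\bibitem{Madow}
Madow, W.~G., 1949. On the theory of systematic sampling, II. Annals of Mathematical Statistics
20~(3), 333--354.

\bibitem{Sch}
Schmeidler, D., 1969. The nucleolus of a characteristic function game. SIAM Journal on Applied
Mathematics 17, 1163--1170.

\end{thebibliography}

\end{document}
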